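# The Price of Fairness in Dense Subgraph Discovery Without Knowing Who Is Protected

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness-aware dense subgraph discovery gives up density to improve the representation of a protected group, and the *price of fairness* measures the loss. Existing methods need the protected set itself, which is often the most sensitive part of the data. We ask how accurately the price can be computed when the graph is public, but each vertex reports its group only with probability $q$ and each report is flipped with probability $\eta$. For graphs with $n$ vertices, maximum degree $\Delta$ and maximum density $\rho^*$, we show that the minimax error at perfect balance is

$$\Theta\left(\min\left\{1,\ \frac1{\rho^*}\sqrt{\frac{(\rho^*+\sigma^2\Delta)\log n}{q}}\right\}\right),\qquad \sigma^2=\frac{\eta(1-\eta)}{(1-2\eta)^2},$$

provided that $q\le 1/4$ or $\eta\ge 1/4$. Missing reports are thus harmless on all sufficiently dense graphs, whereas noisy reports meet a barrier when $\Delta\log n$ reaches the square of the density. The upper bound comes from a procedure that runs in linear time for each regularization value. It also yields a public rule with which every vertex can privately decide whether it belongs to a near-optimal fair subgraph.

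## 1 Introduction

The densest subgraph of a social network may badly under-represent a protected group. Kariotakis, Sidiropoulos and Konar (2025) address this with two tractable regularized formulations, FADSG-I and FADSG-II, and use them to chart the price of fairness. Their closing statement assumes that the protected set is disclosed together with the analysis.

For attributes such as religion or political leaning, that disclosure is rarely acceptable. An analyst is more likely to hold a partial survey, or answers that were randomized for privacy. In this paper, we ask whether such data still determine the price of fairness. There is reason for doubt: the optimization ranges over all vertex subsets, so it can simply select the vertices whose reports are wrong. Both obvious estimators fail for this reason, already on a clique (Section 3).

**Contributions:** Our key idea is to give each vertex two *roles*, protected and unprotected, and to balance edge loads over all roles at once. The algorithm never learns which roles are real. Nevertheless, in expectation it performs the correct updates on the real ones, and the fictitious ones cannot rise much above the optimum. To summarize:

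- We estimate the entire dense decomposition of FADSG-I, in every coordinate, with one pass over the reports (Theorem 5). This gives the price of fairness at all levels of the regularization path (Theorem 6).
- We prove a matching lower bound, including the logarithm (Theorem 10). Under $\varepsilon$-local privacy with $\varepsilon\le1$, the optimal error is $\Theta(\min\{1,\sqrt{\Delta\log n}/(\varepsilon\rho^*)\})$.
- We derive a membership rule (Proposition 7) and an estimator for FADSG-II (Proposition 8).

**Preliminaries and Notation:** Let $G=(\mathcal V,\mathcal E)$ be a simple unweighted graph with $n$ vertices, $m\ge1$ edges, neighborhoods $\mathcal N(v)$ and maximum degree $\Delta$. A set $S$ induces $e(S)$ edges and has density $\rho(S)=2e(S)/|S|$. The maximum density satisfies $1\le\rho^*\le\Delta$. The protected set $P\neq\emptyset$ has size $n_p$ and indicator vector $z$, and it may be chosen adversarially. We write $s^+=\max\{s,0\}$. Logarithms are natural, and all implied constants are absolute.

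## 2 Related Work

**Fair dense subgraphs:** Anagnostopoulos et al. (2020) and Miyauchi et al. (2023) impose representation constraints, while Kariotakis et al. (2025) regularize. All three use exact group labels. We know of no earlier guarantee for this problem under noisy labels.

**Uncertain protected attributes:** Lamy et al. (2019) and Mozannar et al. (2020) study fair classification with noisy or private attributes. Mehrotra and Celis (2021) study fair subset selection. These results do not cover our setting, for two reasons. **(i):** Finite-sample guarantees for classification need a hypothesis class of limited complexity, while ours contains every subset. **(ii):** The selection result assumes additive utilities and a calibrated group probability for each item. Our utility is not additive, and we assume no distribution on $z$.

**Loads and privacy:** Balanced loads go back to Hajek (1990). They describe the dense decomposition (Danisch et al., 2017), which approximately balanced orientations approximate vertex by vertex (Christiansen et al., 2024). Chekuri et al. (2022) analyze iterated peeling through multiplicative weights. The closest algorithmic work is that of Dinitz et al. (2025), who make this approach private. They hide the *edges* and add fresh noise in every round. We hide the labels and receive at most one answer per vertex.

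We borrow several tools. Exponential potentials give coordinatewise bounds for greedy tree packing (Thorup, 2007) and handle random-order linear programs (Agrawal and Devanur, 2015). Unbiased correction of label noise is due to Warner (1965) and was applied to loss functions by Natarajan et al. (2013). Publishing a rule that individuals apply to their own data is the billboard model of Hsu et al. (2014).

## 3 Problem Statement

Let $r_1(S)=|S\cap P|/|S|$ and $F_\lambda(S)=2e(S)+\lambda|S\cap P|$.

**Definition 1 (FADSG-I).** For $\lambda\ge0$,
$$g^*(\lambda)=\max_{S\neq\emptyset}\{\rho(S)+\lambda r_1(S)\}=\max_{S\ne\emptyset}F_\lambda(S)/|S|.$$

For a fairness level $\alpha\in[0,1]$, define
$$\bar\rho(\alpha)=\inf_{\lambda\ge0}\{g^*(\lambda)-\lambda\alpha\},\qquad \mathrm{PoF}(\alpha)=1-\bar\rho(\alpha)/\rho^*,\qquad \Lambda_\alpha=\min\Big\{\frac{\rho^*}{1-\alpha},\,2\Delta\Big\}.$$
The following is proved in Appendix A.

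**Lemma 2.** *We have $0\le\bar\rho(\alpha)\le\rho^*$, and the infimum is attained in $[0,\Lambda_\alpha]$. If some solution $S$ of FADSG-I has $r_1(S)=\alpha$, then $\bar\rho(\alpha)=\rho(S)=\max\{\rho(S'):r_1(S')=\alpha\}$.*

Thus $\mathrm{PoF}$ equals the price defined by Kariotakis et al. (2025) at every level that FADSG-I reaches. Between these levels it interpolates linearly and is a lower bound on the exactly constrained price. Since $\rho^*$ does not depend on the labels, it suffices to estimate $\bar\rho$.

**Definition 3 (Reports).** Let $0<q\le1$ and $0\le\eta<1/2$. Independently, each vertex $u$ responds with probability $q$. Its report $\tilde z_u$ equals $1-z_u$ with probability $\eta$, and $z_u$ otherwise. The analyst knows $G$, $q$, $\eta$ and the reports.

The corrected report $y_u=(\tilde z_u-\eta)/(1-2\eta)$ has mean $z_u$ and variance $\sigma^2$. Our error bounds are expressed through
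$$\xi(a)=\sqrt{(a+\sigma^2\Delta)\log n/q}.$$

**Why direct approaches fail:** Take the clique $K_n$ with $q=1$ and $\eta=1/4$. With one protected vertex and $\lambda=n$, we have $g^*=n$. About $n/4$ vertices report 1. Their set has apparent value $(5/4-o(1))n$ if reports are used as labels, and $(7/4-o(1))n$ if the unbiased $y_u$ are used.

Nor can the analyst always name a near-optimal set. With uniformly random labels and $\lambda=8n$, any set chosen from the reports has $\mathbb E\,r_1\le3/4$. Its expected value is at most $7n$, whereas $g^*\ge8n$.

## 4 Algorithmic Approach

### 4.1 Loads and roles

Fix $\lambda$. A *role* is a pair $p=(v,c)$ with $v\in\mathcal V$ and $c\in\{0,1\}$. The *true role* of $v$ is $\bar v=(v,z_v)$. The next lemma extends the usual balanced loads to all roles (see Appendix A).

**Lemma 4.** *There are loads $\ell_p$ and shares $x_{pu}\in[0,1]$, for $p=(v,c)$ and $u\in\mathcal N(v)$, such that:*

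1. *$\ell_p=\lambda c+2\sum_{u\in\mathcal N(v)}x_{pu}$;*
2. *$x_{pu}=1$ if $\ell_p<\ell_{\bar u}$, and $x_{pu}=0$ if $\ell_p>\ell_{\bar u}$;*
3. *$x_{\bar vu}+x_{\bar uv}=1$ for every edge $uv$;*
4. *$F_\lambda(S)\le\sum_{v\in S}\ell_{\bar v}$ for all $S$, with equality for every set $\{v:\ell_{\bar v}\ge\beta\}$;*
5. *$\max_p\ell_p=\max_v\ell_{\bar v}=g^*(\lambda)$.*

The loads of the true roles form the dense decomposition vector of $F_\lambda$. Property 5 says that $g^*(\lambda)$ can be read off without knowing which roles are true.

### 4.2 Estimating the loads

Given current loads $L$, let $\theta(p,p')$ equal $1$, $1/2$ or $0$ according as $L(p)$ is smaller than, equal to, or larger than $L(p')$.

**Algorithm 1 (Two-role load balancing).**

1. Put the $K$ respondents in a uniformly random order $u_1,\dots,u_K$. Set $T=\lfloor K/2\rfloor$ and $L\equiv0$.
2. For $u=u_1,\dots,u_T$, make the following updates simultaneously. Add $\lambda/n$ to every role $(v,1)$. To every role $p=(v,c)$ with $v\in\mathcal N(u)$, add
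$$J_{pu}=2\big[y_u\,\theta(p,(u,1))+(1-y_u)\,\theta(p,(u,0))\big].$$
3. Output $\hat\ell_p=(n/T)L(p)$, or $0$ if $T=0$.

The $\lambda/n$ increments can be stored implicitly, so the running time is $O(n+m)$. There is no step size to tune. Our main upper bound is proved in Appendix B.

**Theorem 5.** *Suppose $q\rho^*\ge256\log n$, and let $A=\min\{\rho^*+\lambda,2\Delta\}$. For every protected set, with probability $1-O(n^{-4})$,*
$$\max_p|\hat\ell_p-\ell_p|=O(\xi(A)).$$

The bound covers all vertices, including those that never responded. Its consequences below are proved in Appendix C.

### 4.3 Estimating the price of fairness

Let $\hat g(\lambda)=\max_p\hat\ell_p$. Define $\hat\rho(\alpha)$ as the minimum of $\hat g(j^2)-j^2\alpha$ over integers $0\le j\le\lceil\sqrt{\Lambda_\alpha}\rceil$, clipped to $[0,\rho^*]$.

**Theorem 6.** *For every graph and protected set, with probability $1-O(n^{-3})$,*
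$$|\hat\rho(\alpha)-\bar\rho(\alpha)|=O(\xi(\Lambda_\alpha))\qquad\text{for all }\alpha\in[0,1].$$

Given $\rho^*$, all values $\hat g(j^2)$ take $O((n+m)\sqrt\Delta)$ time. Perfect balance ($\alpha=1/2$) takes $O((n+m)\sqrt{\rho^*})$ time and has error $O(\xi(\rho^*))$.

A few vertices of very high degree do little harm. Deleting the edges at $k$ vertices changes every $\rho(S)$, and hence $\bar\rho$, by at most $2k$. So $\Delta$ may be replaced by the $(k+1)$-th largest degree at an additional error of $2k$.

### 4.4 Selecting a subgraph

Although the analyst cannot name a good set, the vertices can assemble one. The analyst publishes $\hat\ell$ and a threshold $\beta$. Each vertex $v$ joins if $\hat\ell_{(v,z_v)}\ge\beta$, which it can check without revealing anything further.

**Proposition 7.** *Suppose $\max_p|\hat\ell_p-\ell_p|\le\xi$, and put $\omega=\sqrt{(\rho^*+\lambda)\,\xi\log n}$. Draw $\beta$ uniformly from $[\hat g-2\xi-\omega,\ \hat g-2\xi]$. Then the resulting set $S$ is nonempty, and*
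$$\mathbb E[\rho(S)+\lambda r_1(S)]\ge g^*(\lambda)-2\xi-3\omega.$$

Since $g^*(\lambda)\ge(\rho^*+\lambda)/2$, this is a $(1-o(1))$-approximation whenever $\xi\log n=o(\rho^*+\lambda)$.

### 4.5 FADSG-II

The second formulation is $h^*(\lambda)=\max_{S\neq\emptyset}\{\rho(S)-\lambda r_2(S)\}$, where $r_2(S)=|S\triangle P|/|S|$. Its principal target is $r_2=1$, which means that $S$ contains half of $P$. In analogy with Section 3, put $\bar\rho_{\rm II}=\inf_{\lambda\ge0}\{h^*(\lambda)+\lambda\}$.

**Proposition 8.** *A polynomial-time estimator of $\bar\rho_{\rm II}$ has error $O\big(\xi(\rho^*)(1+\sqrt{n\rho^*}/n_p)\big)$ with probability $1-O(n^{-3})$.*

Hence the rate is that of FADSG-I once $n_p\ge\sqrt{n\rho^*}$.

## 5 Quantifying the Limits of Estimation

**The hub-and-leaf graph:** Let $\Delta\ge4D$ and $n\ge\Delta^2$. Take $N=\lfloor n/(D+\Delta)\rfloor$ disjoint *blocks* $K_{D,\Delta}$, each with $D$ hubs and $\Delta$ leaves. Add unprotected isolated vertices to reach $n$ vertices. Then $\rho^*=2D\Delta/(D+\Delta)\in[D,2D]$. All hubs are protected. The price of fairness is set by a few protected leaves, which are easily lost among the reports of the others.

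**Lemma 9.** *Let $j\le3D/2$ be the largest number of protected leaves in a block. Then FADSG-I has a perfectly balanced solution for some $\lambda$, and*
$$\bar\rho(1/2)=2D-\frac{D^2}{D+j}.$$

**Theorem 10.** *There are constants $c,D_0>0$ with the following property. Suppose $D\ge D_0$, and either $q\le1/4$ or $\sigma^2\Delta\ge D$. Then, on the hub-and-leaf graph, every estimator of $\bar\rho(1/2)$ errs by at least $c\min\{D,\xi(D)\}$ with probability at least $1/3$, for some protected set as in Lemma 9.*

Both proofs are in Appendix D. By Lemmas 2 and 9, the lower bound also applies to the exactly constrained price.

Consider now the graphs with $n$ vertices, maximum degree at most $\Delta$, and $D\le\rho^*\le2D$. Call the *minimax error* the smallest error achievable with probability above $2/3$ for all these graphs and all protected sets. Theorems 6 and 10 together give the answer to our question.

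**Corollary 11.** *Let $D\ge D_0$, $\Delta\ge4D$ and $n\ge\Delta^2$, and suppose $q\le1/4$ or $\sigma^2\Delta\ge D$. The minimax error for $\mathrm{PoF}(1/2)$ is $\Theta(\min\{1,\xi(D)/D\})$.*

Note that $\eta\ge1/4$ implies $\sigma^2\Delta\ge D$. Two special cases stand out.

**Missing reports:** For $\eta=0$ and $q\le1/4$, the error is $\Theta(\min\{1,\sqrt{\log n/(qD)}\})$, whatever the degrees.

**Local privacy:** Randomized response with $q=1$ and $\eta=1/(1+e^\varepsilon)$ is $\varepsilon$-locally private and has $\sigma^2=e^\varepsilon/(e^\varepsilon-1)^2$. For $\varepsilon\le1$, the error is $\Theta(\min\{1,\sqrt{\Delta\log n}/(\varepsilon D)\})$. It vanishes exactly when $\Delta\log n=o(\varepsilon^2D^2)$. Every $\varepsilon$-private randomization of one bit is a post-processing of randomized response (Kairouz et al., 2016), so no other non-interactive local mechanism improves the rate.

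## 6 Conclusions

We showed that the price of fairness can be computed from incomplete and privatized group labels, and we determined the optimal error at perfect balance. The cost of missing labels depends on the density, while the cost of noisy labels depends on the maximum degree. We do not claim that Propositions 7 and 8 are tight. The optimal rate also remains open for nearly perfect data, where $q>1/4$ and $\sigma^2\Delta<D$.

## Broader Impact

A reported price of fairness can be checked from a privatized release of the labels. The load table reveals nothing beyond the reports. Publishing the final membership list, however, can reveal the labels of individual vertices.

## A Lemmas

### A.1 Proof of Lemma 2

A single protected vertex shows that $g^*(\lambda)\ge\lambda$. Together with $g^*(0)=\rho^*$, this gives $0\le\bar\rho\le\rho^*$. It also gives $g^*(\lambda)-\lambda\alpha>\rho^*$ for $\lambda>\rho^*/(1-\alpha)$.

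Let $\rho_P$ be the maximum density of a subset of $P$. For $\lambda\ge2\Delta$,
$$F_\lambda(S)\le F_\lambda(S\cap P)+2\Delta|S\setminus P|\le(\rho_P+\lambda)|S|.$$
So $g^*(\lambda)=\rho_P+\lambda$ in this range, and $g^*(\lambda)-\lambda\alpha$ is nondecreasing there. Hence the infimum is attained in $[0,\Lambda_\alpha]$.

Finally, $r_1(S')=\alpha$ implies $\rho(S')\le g^*(\lambda)-\lambda\alpha$ for every $\lambda$. Equality holds when $S'$ is optimal at $\lambda$. ∎

### A.2 Proof of Lemma 4

For the true roles, choose shares that satisfy 3 and minimize $\sum_v\ell_{\bar v}^2$, with loads defined by 1. If $\ell_{\bar v}>\ell_{\bar u}$ and $x_{\bar vu}>0$, moving a little of this share to $u$ decreases the sum. This proves 2.

An edge inside $S$ contributes $2$ to $\sum_{v\in S}\ell_{\bar v}$. An edge leaving $S$ contributes a nonnegative amount, which by 2 is zero when $S=\{v:\ell_{\bar v}\ge\beta\}$. This proves 4, and hence $\max_v\ell_{\bar v}=g^*(\lambda)$.

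For any other role $p=(v,c)$, put $\varphi(s)=\lambda c+2|\{u\in\mathcal N(v):\ell_{\bar u}>s\}|$. This function is nonincreasing and right-continuous. Let $\ell_p$ be the least $s$ with $\varphi(s)\le s$. Then
$$\varphi(\ell_p)\le\ell_p\le\lambda c+2|\{u\in\mathcal N(v):\ell_{\bar u}\ge\ell_p\}|.$$
So the shares of the neighbors with $\ell_{\bar u}=\ell_p$ can be chosen to satisfy 1 and 2. Since $\varphi(g^*)=\lambda c\le g^*$, we have $\ell_p\le g^*$, which proves 5. ∎

## B Proof of Theorem 5

We use the following result throughout the appendices.

**Fact (Hoeffding, 1963, Theorem 4).** *The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. In particular, the inequalities of Hoeffding and Bernstein hold for sampling without replacement.*

### B.1 Setup

Put $\tau=T/n$. Since $qn\ge256\log n$, the Chernoff bound gives $q/4\le\tau\le1/2$ with probability $1-O(n^{-4})$. Condition on such a value of $K$. Then $u_1,\dots,u_T$ are drawn uniformly without replacement from $\mathcal V$.

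Let $\mathcal R_t$ be the set of the $n_t=n-t\ge n/2$ vertices not drawn in the first $t$ steps. Write $\mathbb E_t$ for expectation given these steps. Given them, $u_{t+1}$ is uniform in $\mathcal R_t$, and its report has not been used.

Set $W=A+\sigma^2\Delta$ and $M=1/(1-2\eta)=\sqrt{1+4\sigma^2}$. Fix either sign in
$$\mu=\pm\sqrt{\log n/(\tau W)}.$$
Since $A\ge\rho^*$ and $\Delta\ge\rho^*$, we have $\tau A\ge64\log n$ and $\tau W\ge16M^2\log n$. Thus $|\mu|\le1/(4M)$.

For $p=(v,c)$, let $\sum_u'$ denote summation over $u\in\mathcal N(v)\cap\mathcal R_t$. Define
$$a_p=\ell_p-\lambda c,\qquad a_p(t)=2\sum\nolimits_u' x_{pu}.$$
By Lemma 4 and $g^*\le\rho^*+\lambda$, we have $0\le a_p(t)\le a_p\le A$.

Let $B=8\sqrt{\tau A\log n}$, and let $\mathcal G_t$ be the event that $|a_p(s)-a_pn_s/n|\le B$ for all $p$ and all $s\le t$. The quantity $a_p-a_p(s)$ is a sample sum of terms in $[0,2]$ with mean $sa_p/n\le\tau A$. Bernstein's inequality bounds each failure probability by $2n^{-12}$, so $\Pr(\mathcal G_T)=1-O(n^{-4})$.

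### B.2 A comparison inequality

Define
$$E_t(p)=L_t(p)-t\ell_p/n,\qquad w_t(p)=e^{\mu E_t(p)},\qquad \theta_{pu}=\theta(p,\bar u),$$
where $\theta$ is evaluated after $t$ steps.

Suppose $\theta_{pu}>x_{pu}$. Then $\theta_{pu}>0$ gives $L_t(p)\le L_t(\bar u)$, and $x_{pu}<1$ gives $\ell_p\ge\ell_{\bar u}$. Hence $E_t(p)\le E_t(\bar u)$. Symmetrically, $\theta_{pu}<x_{pu}$ implies $E_t(p)\ge E_t(\bar u)$.

Put $b=2\mu+8\mu^2$. As $|\mu|\le1/4$, we have $b\mu\ge0$ and $|b|\le1$. So, for either sign of $\mu$,
$$b\,(\theta_{pu}-x_{pu})\big(w_t(p)-w_t(\bar u)\big)\le0.\tag{1}$$

### B.3 One step

Given the past and $u_{t+1}=u$, the variable $J_{pu}$ has mean $2\theta_{pu}$ and variance at most $4\sigma^2$. Also $|J_{pu}|\le2(|y_u|+|1-y_u|)=2M$.

The increment of $E_t(p)$ is $X=J_{pu}\mathbf 1[u\in\mathcal N(v)]-a_p/n$. Since $a_p\le2n$, we have $|X|\le4M$. Moreover,
$$\mathbb E_tX=\frac2{n_t}\sum\nolimits_u'\theta_{pu}-\frac{a_p}n,\qquad \mathbb E_tX^2\le\frac8{n_t}\sum\nolimits_u'\theta_{pu}+\frac{16\sigma^2\Delta+4A}n.$$
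Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain
$$\mathbb E_te^{\mu X}\le1+\frac b{n_t}\sum\nolimits_u'\theta_{pu}-\frac{\mu a_p}n+\frac{\mu^2(16\sigma^2\Delta+4A)}n.$$
On $\mathcal G_t$,
$$\frac b{n_t}\sum\nolimits_u'x_{pu}-\frac{\mu a_p}n=\mu\Big(\frac{a_p(t)}{n_t}-\frac{a_p}n\Big)+\frac{4\mu^2a_p(t)}{n_t}\le\frac{2|\mu|B+8\mu^2A}n.$$
Therefore, on $\mathcal G_t$ and with $\kappa=2|\mu|B+16\mu^2W$,
$$\mathbb E_tw_{t+1}(p)\le\Big(1+\frac\kappa n\Big)w_t(p)+\frac b{n_t}\sum\nolimits_u'(\theta_{pu}-x_{pu})\,w_t(p).\tag{2}$$

### B.4 The potential

Let
$$\Phi_t=\sum_{v\in\mathcal R_t}w_t(\bar v)+\frac1n\sum_pw_t(p),\qquad \Phi_0=n+2.$$
Since $\mathcal R_{t+1}\subset\mathcal R_t$, we may bound $\mathbb E_t\Phi_{t+1}$ by summing (2) over the terms of $\Phi_t$. It remains to control the last term of (2).

In the first sum, each edge $uv$ inside $\mathcal R_t$ occurs twice. Both $\theta_{\bar vu}+\theta_{\bar uv}$ and $x_{\bar vu}+x_{\bar uv}$ equal 1. The two occurrences therefore add up to
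$$\frac b{n_t}(\theta_{\bar vu}-x_{\bar vu})\big(w_t(\bar v)-w_t(\bar u)\big),$$
which is nonpositive by (1).

In the second sum, (1) gives
$$b(\theta_{pu}-x_{pu})w_t(p)\le b(\theta_{pu}-x_{pu})w_t(\bar u)\le w_t(\bar u).$$
Each $u\in\mathcal R_t$ occurs for at most $2n$ roles. The total contribution is thus at most $(2/n_t)\sum_{u\in\mathcal R_t}w_t(\bar u)\le4\Phi_t/n$.

Hence $\mathbb E_t\Phi_{t+1}\le e^{(\kappa+4)/n}\Phi_t$ on $\mathcal G_t$. The events $\mathcal G_t$ are decreasing, so induction gives
$$\mathbb E[\Phi_T\mathbf 1_{\mathcal G_T}]\le(n+2)e^{\tau(\kappa+4)}.$$
Here $\tau\kappa\le|\mu|B+16\mu^2\tau W\le24\log n$.

By Markov's inequality, with probability $1-O(n^{-4})$ every role satisfies $\mu E_T(p)\le\log(n\Phi_T)=O(\log n)$. Using both signs of $\mu$, we conclude that
$$|\hat\ell_p-\ell_p|=\frac{|E_T(p)|}\tau=O\Big(\sqrt{W\log n/\tau}\Big)=O(\xi(A)).\qquad∎$$

## C Consequences of Theorem 5

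### C.1 Proof of Theorem 6

If $q\rho^*<256\log n$, then $\rho^*=O(\xi(\Lambda_\alpha))$, and clipping suffices.

Otherwise, apply Theorem 5 to all $O(\sqrt\Delta)$ grid values of $\lambda$. Those used for $\alpha$ have $\rho^*+\lambda\le5\Lambda_\alpha$. By Lemma 4, $|\hat g(\lambda)-g^*(\lambda)|=O(\xi(\Lambda_\alpha))$ for each of them.

The function $g^*(\lambda)-\lambda\alpha$ is 1-Lipschitz and has a minimizer in $[0,\Lambda_\alpha]$. Restricting to the grid therefore costs at most $2\sqrt{\Lambda_\alpha}+1=O(\xi(\Lambda_\alpha))$. ∎

### C.2 Proof of Proposition 7

Let $S_s=\{v:\ell_{\bar v}\ge s\}$. Then $S_{\beta+\xi}\subseteq S\subseteq S_{\beta-\xi}$. Since $|\hat g-g^*|\le\xi$,
$$g^*-2\xi-\omega\le\beta+\xi\le g^*.$$
In particular, $S_{\beta+\xi}\ne\emptyset$. The monotonicity of $F_\lambda$ and property 4 give
$$\frac{F_\lambda(S)}{|S|}\ge(g^*-2\xi-\omega)^+\,\frac{|S_{\beta+\xi}|}{|S_{\beta-\xi}|}.$$
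The last ratio is at least $1-(\log|S_{\beta-\xi}|-\log|S_{\beta+\xi}|)$.

Integrate this difference of logarithms over the range of $\beta$. It telescopes to the difference of two integrals over intervals of length $2\xi$, with integrands in $[0,\log n]$. Its expectation is therefore at most $2\xi\log n/\omega$. Finally, $2g^*\xi\log n/\omega\le2\omega$. ∎

### C.3 Proof of Proposition 8

Write $\ell^\nu$ for the loads at parameter $\nu$. By property 4,
$$H(\nu,\beta):=\max_{S\subseteq\mathcal V}\{F_\nu(S)-\beta|S|\}-\frac{\nu n_p}2=\sum_v\Big[(\ell^\nu_{\bar v}-\beta)^+-\frac{\nu z_v}2\Big].$$
Expanding $r_2$ shows that $h^*(\lambda)+\lambda\le\beta$ if and only if $H(2\lambda,\beta)\le0$.

Let $\Gamma(\beta)=\min_{\nu\ge0}H(\nu,\beta)$. The minimum is attained in $[0,\beta^+]$, because for $\nu\ge\beta$ some maximizing set contains $P$. By linear programming duality, $\Gamma(\beta)$ is the maximum of $\mathbb E[2e(S)-\beta|S|]$ over random sets with $\mathbb E|S\cap P|\ge n_p/2$. Thus $\Gamma$ is continuous and decreases at rate at least $n_p/2$. Its root is $\bar\rho_{\rm II}$, which lies in $[0,\rho^*]$.

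Let $\nu$ and $\beta$ range over $\{0,\dots,\lceil\rho^*\rceil\}$. Run Algorithm 1 for each $\nu$ with the same order, and let $\xi=O(\xi(\rho^*))$ be the error bound from Theorem 5. We may assume $\xi\le\rho^*$ and $q\rho^*\ge256\log n$, since otherwise any output in $[0,\rho^*]$ will do. Using the remaining reports, define
$$\hat H(\nu,\beta)=\frac nT\sum_{u\in\{u_{T+1},\dots,u_{2T}\}}\Big[y_u\Big((\hat\ell^\nu_{(u,1)}-\beta)^+-\frac\nu2\Big)+(1-y_u)(\hat\ell^\nu_{(u,0)}-\beta)^+\Big].$$

Given the order and the first $T$ reports, the summands are independent. When the load tables are accurate, they have size $O(M\rho^*)$. Hoeffding's inequality then lets us replace each $y_u$ by $z_u$ at a total cost of
$$\zeta=O\big(M\rho^*\sqrt{n\log n/q}\big)=O\big(\xi(\rho^*)\sqrt{n\rho^*}\big).$$
The resulting sum lies between the two sums with $\ell^\nu_{\bar u}\mp\xi$ in place of $\hat\ell^\nu_{\bar u}$. These are sample sums of fixed numbers of size $O(\rho^*)$, so they are within $\zeta$ of $H(\nu,\beta\pm\xi)$.

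Since $H$ is $(n_p/2)$-Lipschitz in $\nu$, a union bound shows that with probability $1-O(n^{-3})$, for every grid value $\beta$,
$$\Gamma(\beta+\xi)-2\zeta\le\min_\nu\hat H(\nu,\beta)\le\Gamma(\beta-\xi)+2\zeta+n_p/2.$$
Output the least $\beta$ for which the middle term is nonpositive, or $\rho^*$ if there is none. By the rate of decrease of $\Gamma$, the error is at most $\xi+4\zeta/n_p+2$. ∎

## D Analyzing the Hub-and-Leaf Graph

### D.1 Proof of Lemma 9

Take $\lambda=2D^2/(D+j)$. Suppose $S$ contains $a$ hubs, $i$ protected leaves and $b$ unprotected leaves of one block. That block contributes
$$2b(a-D)+2ai-\frac{2Dj}{D+j}(a+i)$$
to $F_\lambda(S)-2D|S|$. This is nonpositive, because $a\le D$, $i\le j$, and $ai/(a+i)$ is nondecreasing in both arguments. Isolated vertices contribute negatively. Hence $g^*(\lambda)\le2D$.

Equality holds for $a=D$, $i=j$ and $b=D+j$, and this choice is available since $D+2j\le\Delta$. The set is perfectly balanced and has density $2D-\lambda/2$. Now apply Lemma 2. ∎

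### D.2 Proof of Theorem 10

We define two distributions $\pi_0,\pi_1$ on the leaf labels of a block. Under the null hypothesis, all blocks independently follow $\pi_0$. Under the alternative, one uniformly chosen block follows $\pi_1$ instead. The value of $j$ will be deterministic under each hypothesis, and the two values will differ by $k$. By Lemma 9, $\bar\rho(1/2)$ then differs by at least $4k/25$.

Let $Z$ be the likelihood ratio of $\pi_1$ to $\pi_0$ for the observations in one block. In each of two cases, we find an event $\mathcal A$, depending only on who responds in that block, such that
$$\mathbb E_0[Z^2\mathbf 1_{\mathcal A}]\le\sqrt N,\qquad \gamma:=\Pr(\mathcal A^c)\le e^{-D/36}.\tag{3}$$

**Case 1: $\sigma^2\Delta\ge D$.** Under $\pi_0$, no leaf is protected. Under $\pi_1$, a uniformly random set of
$$k=\Big\lfloor\min\Big\{D,\sqrt{\sigma^2\Delta\log N/(2q)}\Big\}\Big\rfloor$$
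leaves is protected.

The $\chi^2$-divergence of a protected vertex's observation from an unprotected one's is $q/\sigma^2$. For independent uniform $k$-sets $I,I'$, the Fact in Appendix B gives
$$\mathbb E_0Z^2=\mathbb E\,(1+q/\sigma^2)^{|I\cap I'|}\le\Big(1+\frac{kq}{\sigma^2\Delta}\Big)^k\le\sqrt N.$$
So (3) holds with $\mathcal A$ the sure event.

**Case 2: $\sigma^2\Delta<D$ and $q\le1/4$.** Give the analyst the exact labels of the respondents, which can only help. Fix $2D$ candidate leaves in each block, and leave the other leaves unprotected. Under $\pi_0$, a uniformly random set of $D$ candidates is protected. Under $\pi_1$, the set has size $D+k$, where
$$k=\Big\lfloor\min\Big\{D/3,\sqrt{D\log N/(12q)}\Big\}\Big\rfloor.$$

Let $Y$ be the number of responding candidates, and let $\mathcal A=\{Y\le2D/3\}$. Hoeffding's inequality gives the bound on $\gamma$.

On $\mathcal A$, expose the $Y$ labels one at a time. Whatever the history, the next label is 1 with probability in $[1/4,3/4]$ under $\pi_0$. Under $\pi_1$, this probability is larger by at most $3k/(4D)$. Each step therefore multiplies the second moment of the likelihood ratio by at most $1+3k^2/D^2$. Hence
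$$\mathbb E_0[Z^2\mathbf 1_{\mathcal A}]\le\mathbb E\,(1+3k^2/D^2)^Y\le e^{6qk^2/D}\le\sqrt N.$$

**Conclusion.** The likelihood ratio of the two hypotheses is $N^{-1}\sum_iZ_i$. Under the null, the variables $Z_i\mathbf 1_{\mathcal A_i}$ are independent with mean $1-\gamma$, and each $Z_i\mathbf 1_{\mathcal A_i^c}$ has mean $\gamma$. By (3),
$$\mathbb E_0\Big|N^{-1}\sum_iZ_i-1\Big|\le N^{-1/4}+2\gamma.$$
Since $N\ge\sqrt n/2$, the total variation distance between the hypotheses is at most $1/3$ when $D_0$ is large. Every test then errs with probability at least $1/3$ under one of them.

An estimate with error below $2k/25$ identifies the hypothesis. So for some protected set, the error is at least $2k/25$ with probability at least $1/3$. In both cases $k=\Omega(\min\{D,\xi(D)\})$, which completes the proof. ∎
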